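\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\hh}{\mathbf{h}}
\DeclareMathOperator{\curl}{curl}

\title[Stirring a fluid with two buoyant scalars]
{On the control by stirring of a stratified Boussinesq fluid with two buoyant scalars,
and Schiffer's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a Boussinesq system in a smooth bounded domain, in which a temperature and a
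concentration with equal diffusivities push the fluid in two different directions. The only
control is a force, supported in an arbitrary open set, with one vanishing component. We study
the system near a rest state where the two scalars are affine and have independent gradients.
In two dimensions, null controllability of the linearized system and local exact controllability
to the rest state with Lipschitz cost are both equivalent to the absence of solutions to Schiffer's
overdetermined eigenvalue problem. For a simply connected domain, this is the Pompeiu property.
In three dimensions, both properties hold in every such domain. We also prove that the velocity
in a small open set determines an uncontrolled strong solution of any size, unless the domain is
planar, carries a Schiffer eigenfunction, and the fluid is at rest.
\end{abstract}

\maketitle

\section{Introduction}

Throughout the paper, $\Om\subset\R^N$ ($N=2$ or $3$) is a bounded connected open set with
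$C^\infty$ boundary and outward unit normal $\nn$, $\cO\subset\Om$ is a nonempty open set and
$T>0$. We write $Q=\Om\times(0,T)$ and $\Sigma=\partial\Om\times(0,T)$. The norm of $L^2(\Om)$ is
$\|\cdot\|$, and the constant $C$ may change from line to line.

Let $\ee_N$ be the last vector of the canonical basis, and let $\hh\in\R^N$ be such that $\ee_N$
and $\hh$ span a plane $P$. Our system is
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
y_t-\Delta y+(y\cdot\nabla)y+\nabla p=v1_{\cO}+\theta\,\ee_N+c\,\hh,\qquad \nabla\cdot y=0
 &\text{in }Q,\\[2pt]
\theta_t-\Delta\theta+y\cdot\nabla\theta=0,\qquad c_t-\Delta c+y\cdot\nabla c=0&\text{in }Q,\\[2pt]
y=0,\quad \theta=\overline\theta,\quad c=\overline c&\text{on }\Sigma,\\[2pt]
(y,\theta,c)(\cdot,0)=(y_0,\theta_0,c_0)&\text{in }\Om.
\end{array}\right.
\end{equation}
Here $y$, $p$, $\theta$ and $c$ are the velocity, the pressure, the temperature and the
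concentration of a solute, and $v$ is the control.

Fern\'andez-Cara and Souza \cite{FS} studied this model with $\overline\theta=\overline c=0$ and
with controls in both scalar equations. They showed that the second buoyancy direction makes it
possible to steer the fluid through $\theta$ and $c$; for $N=2$, no force is needed. We ask the
opposite question: \emph{can $\theta$ and $c$ be steered, or detected, through the fluid?} The
second direction is now a possible obstacle, since the two buoyancy forces may add up to a
gradient, which the pressure absorbs.

The boundary data will satisfy
\begin{equation}\label{rest}
\overline\theta,\ \overline c\ \text{ are affine in }x,\quad\text{and}\quad
M:=\ee_N(\nabla\overline\theta)^{tr}+\hh\,(\nabla\overline c)^{tr}\ \text{ is symmetric.}
\end{equation}
Then $\overline\theta\ee_N+\overline c\hh$ is a gradient and $(0,\overline\theta,\overline c)$ is a
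rest state. For the control results, we also require
\begin{equation}\label{strat}
\nabla\overline\theta\ \text{ and }\ \nabla\overline c\ \text{ are linearly independent.}
\end{equation}
An example is $\overline\theta=a\,x_N$, $\overline c=b\,\hh\cdot x$ with $ab\ne0$.

Let $H$ and $V$ be the closures of the divergence-free test fields in $L^2(\Om)^N$ and
$H^1_0(\Om)^N$. A solution is \emph{strong} if $(y,\theta-\overline\theta,c-\overline c)$ belongs
to $C([0,T];V\times H^1_0\times H^1_0)\cap L^2(0,T;H^2)$. We consider two properties.
\begin{itemize}
\item[(L)] For the linearization of \eqref{sys} at the rest state, any initial state in
$H\times L^2\times L^2$ can be driven to zero at time $T$ by some $v\in L^2(\cO\times(0,T))^N$
with $v_N\equiv0$.
\item[(NL)] There exist $\varepsilon_0,C>0$ such that, if
$\varepsilon:=\|(y_0,\theta_0-\overline\theta,c_0-\overline c)\|_{V\times H_0^1\times H^1_0}
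\le\varepsilon_0$, there are a control $v$ and a strong solution to \eqref{sys} with
\[
v_N\equiv0,\qquad \|v\|_{L^2(\cO\times(0,T))}\le C\varepsilon,\qquad
(y,\theta,c)(\cdot,T)=(0,\overline\theta,\overline c).
\]
\end{itemize}
In the plane, they are governed by the following condition on the domain:
\begin{equation}\tag{S}
\lambda>0,\quad -\Delta\psi=\lambda\psi\ \text{ in }\Om,\quad \nabla\psi=0\ \text{ on }\partial\Om
\qquad\Longrightarrow\qquad\psi\equiv0 .
\end{equation}

\begin{theorem}\label{T1}
Let $N=2$ and assume \eqref{rest} and \eqref{strat}. For any $\cO$ and any $T>0$, the properties
{\rm(S)}, {\rm(L)} and {\rm(NL)} are equivalent. If {\rm(S)} fails, then {\rm(L)} and {\rm(NL)}
fail even when $\cO=\Om$ and both components of $v$ are allowed.
\end{theorem}

Thus, under (S), one scalar force controls the velocity, the temperature and the solute.

The eigenvalue problem in (S) is Schiffer's problem. For simply connected $\Om$, (S) is equivalent
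to the Pompeiu property \cite{BST,W1}. It then holds whenever $\partial\Om$ is not analytic
\cite{W2}, and it holds for non-circular ellipses \cite{BST}. It fails for discs and circular
annuli, because of the radial Neumann eigenfunctions. It also fails for certain non-radial annular
domains \cite{EFRS}, and for the recent counterexamples to Schiffer's conjecture of
Colbrook--Stepaniants, Cao-Labora--de Dios Pont and Guo; see \cite{CSS,Guo} and the references there.

In three dimensions there is no exceptional domain.

\begin{theorem}\label{T2}
Let $N=3$ and assume \eqref{rest} and \eqref{strat}. Then {\rm(L)} and {\rm(NL)} hold for any $\cO$
and any $T>0$.
\end{theorem}

The last result concerns detection. It needs neither smallness nor \eqref{strat}, so it covers the
homogeneous boundary conditions of \cite{FS}. It says that a fluid that moves at all reveals both
scalars, whatever the domain.

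\begin{theorem}\label{T3}
Let $N=2$ or $3$, assume \eqref{rest} and take $v\equiv0$. Let $(y,\theta,c)$ and
$(\tilde y,\tilde\theta,\tilde c)$ be two distinct strong solutions to \eqref{sys}, with arbitrary
initial data, such that $y_i=\tilde y_i$ for $1\le i\le N-1$ in a nonempty open subset of $Q$. Then
$N=2$, {\rm(S)} fails and $y\equiv\tilde y\equiv0$ in $Q$. Conversely, such pairs exist if $N=2$ and
{\rm(S)} fails.
\end{theorem}

The results on Boussinesq systems with few controls in \cite{FGIP,FS,Ca,NR,HS} all keep a control
in each scalar equation. For a single scalar, acting on the motion equation alone is mentioned as a
question in \cite{CS}, together with an obstruction for Neumann conditions. In \cite{DL}, one scalar
is steered by a localized drift, which is the control itself and need not be incompressible.

Condition (S) is known to govern decay in plane thermoelasticity \cite{Da,LZ}, and Schiffer's
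problem also appears in the approximate controllability of a hydro-elastic system \cite{LiZ}. As
there, necessity is elementary. The substance of Theorem~\ref{T1} is that this qualitative condition
gives \emph{exact} controllability, from any open set and in any time. The proof rests on a resolvent
estimate for curl-free fields. This is a quantitative form of the theorem that only discs and annuli
have infinitely many Schiffer eigenvalues \cite{Be,BY,EFRS}.

Section~\ref{S2} contains the functional setting and the statement of the resolvent estimate.
Theorems~\ref{T1}, \ref{T2} and~\ref{T3} are proved in Sections~\ref{S3}, \ref{S4} and~\ref{S5}.
Section~\ref{S6} collects some remarks and open questions. The resolvent estimate is proved in the
Appendix (Section~\ref{App}).

\section{A preliminary result}\label{S2}

Set $u=y$ and $Z=(\theta-\overline\theta)\ee_N+(c-\overline c)\hh$. The field $Z$ takes values in $P$
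and determines $\theta$ and $c$. System \eqref{sys} becomes
\begin{equation}\label{uZ}
\left\{\begin{array}{ll}
u_t-\Delta u+(u\cdot\nabla)u+\nabla q=Z+v1_\cO,\qquad\nabla\cdot u=0&\text{in }Q,\\[2pt]
Z_t-\Delta Z+(u\cdot\nabla)Z+Mu=0&\text{in }Q,\\[2pt]
u=0,\quad Z=0&\text{on }\Sigma .
\end{array}\right.
\end{equation}
Let $\cH=H\times L^2(\Om;P)$ and $\cV=V\times H^1_0(\Om;P)$, complexified when necessary, and let
$\mathbb P$ be the Leray projector. For $U=(u,Z)$ and $\tilde U=(\tilde u,\tilde Z)$, put
\begin{gather*}
A_0U=(-\mathbb P\Delta u,-\Delta Z),\qquad RU=(\mathbb PZ,-Mu),\qquad A=A_0-R,\qquad
D(A)=\cV\cap H^2,\\
\cN(U,\tilde U)=\big(\mathbb P(u\cdot\nabla)\tilde u,\,(u\cdot\nabla)\tilde Z\big),\qquad
\cC U=(u_1,\dots,u_{N-1})|_{\cO}\in L^2(\cO)^{N-1}.
\end{gather*}
Then \eqref{uZ} reads $U'+AU+\cN(U,U)=(\mathbb P(v1_\cO),0)$, and the linearized system is obtained
by deleting $\cN$. We write $\|\cC U\|$ for the norm in $L^2(\cO)^{N-1}$.

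The operator $A_0$ is self-adjoint and positive, and $R$ is bounded. Hence $e^{-zA}$ is holomorphic
for $\operatorname{Re}z>0$ and strongly continuous for $\operatorname{Re}z\ge0$, with
\begin{equation}\label{group}
\|e^{-zA}\|\le e^{\|R\|\,|z|}.
\end{equation}
Elliptic regularity for the Stokes and Laplace operators gives
\begin{equation}\label{reg}
\|U\|_{H^{2m}}\le C_m\sum_{l=0}^m\|A^lU\|\qquad\forall U\in D(A^m).
\end{equation}

If a field $Y$ is curl-free, then $\Delta Y=\nabla(\nabla\cdot Y)$. Therefore (S) fails if and only
if there is a nonzero curl-free $Y\in (H^2\cap H^1_0)^N$ with $-\Delta Y=\lambda Y$. Indeed, one takes
$Y=\nabla\psi$ in one direction and $\psi=-\lambda^{-1}\nabla\cdot Y$ in the other. The next result
turns the absence of such fields into an estimate. We write $\langle k\rangle=(1+k^2)^{1/2}$.

\begin{proposition}\label{P1}
Let $N=2$ and assume {\rm(S)}. There exists $C$ such that, for all $k\in\R$ and all
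$Y\in H^2\cap H^1_0(\Om;P)$,
\begin{equation}\label{res}
\|Y\|\le C\langle k\rangle^{-1}\|(\Delta+k^2)Y\|+C\langle k\rangle\,\|\curl Y\|_{H^1(\Om)} .
\end{equation}
\end{proposition}

The proof, given in the Appendix, is independent of the other sections.

\section{Proof of Theorem \ref{T1}}\label{S3}

The main step is the following observability inequality. We prove it in both dimensions, for later
use.

\begin{proposition}\label{P2}
Let $N=2$ or $3$, and assume \eqref{rest} and \eqref{res}. There exists $C$ such that
\[
\|e^{-TA}U_0\|\le e^{C/T^3}\int_0^T\|\cC e^{-tA}U_0\|\,dt\qquad\forall U_0\in\cH,\ \ \forall T\in(0,1].
\]
\end{proposition}

We need three lemmas, all under the hypotheses of Proposition~\ref{P2}. The first one observes an
auxiliary wave system through the velocity in the whole of $\Om$, with a loss of derivatives. The
passage from a resolvent estimate to such an inequality follows \cite{BZ}.

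\begin{lemma}\label{Lwave}
There exist $L,C>0$ with the following property. Let $G=(-L,L)\times\Om$, and let $W=(u,Z)$ belong to
$C^\infty([-L,L];D(A^m))$ for all $m$ and satisfy $W''+AW=0$, $W'(0)=0$. Then
$\|W(0)\|\le C\|u\|_{H^5(G)}$.
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and set $\chi_L(s)=\chi(s/L)$
for $L\ge1$. Then
\[
(\partial_s^2-\Delta)(\chi_LZ)=-\chi_LMu+2\partial_s(\chi_L'Z)-\chi_L''Z .
\]
We take the Fourier transform in $s$, apply \eqref{res} at each frequency $k$ and use Plancherel's
identity. The factor $\langle k\rangle^{-1}$ compensates the derivative on the right. With $C$
independent of $L$, we get
\[
\|\chi_LZ\|_{L^2(G)}\le \frac CL\|Z\|_{L^2(G)}+C\|u\|_{L^2(G)}+C\|\curl Z\|_{H^2(G)} .
\]
Let $Z^0(s)=\cos(s\sqrt{-\Delta})Z(0)$, with Dirichlet conditions. Duhamel's formula gives
$\|Z-Z^0\|_{L^2(G)}\le C_L\|u\|_{L^2(G)}$. Expanding in eigenfunctions, we have
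$\|Z^0\|^2_{L^2(G)}\le2L\|Z(0)\|^2$ and, for large $L$,
$\|\chi_LZ^0\|^2_{L^2(G)}\ge\frac L4\|Z(0)\|^2$. Fixing $L$ large, we obtain
\[
\|Z(0)\|\le C\|u\|_{L^2(G)}+C\|\curl Z\|_{H^2(G)} .
\]
Finally, $\curl Z=(\partial_s^2-\Delta)\curl u$ and $\|u(0)\|\le C\|u\|_{H^1(G)}$.
\end{proof}

The second lemma propagates smallness from $\cO$ to $\Om$. The quantities that we propagate satisfy
no boundary condition. We therefore stop at a distance from $\partial\Om$ much smaller than their
wavelength, and cross the remaining layer by Taylor's formula.

\begin{lemma}\label{Lloc}
For each $K_0>0$ there exists $n_0$ with the following property. Let $n\ge n_0$ be an integer and
$\Lambda=12n^{4/3}$. If $W=(u,Z)\in\bigcap_mD(A^m)$ satisfies
\begin{equation}\label{hyp}
\|A^jW\|\le K_0\Lambda^j\quad\text{and}\quad\|\cC A^jW\|\le\Lambda^je^{-n}\qquad(0\le j\le2n),
\end{equation}
then $\|u\|\le\Lambda^{-6}$.
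\end{lemma}

\begin{proof}
Set $W^j=(u^j,Z^j)=(3\Lambda)^{-j}A^jW$. For $n\ge42$, \eqref{reg} and \eqref{hyp} give
\begin{equation}\label{Wj}
\|W^j\|_{H^{2m}}\le C\Lambda^m3^{-j},\qquad\|\cC W^j\|\le3^{-j}e^{-n}\qquad(j\le n+1,\ m\le41).
\end{equation}
Taking the curl in $AW^j=3\Lambda W^{j+1}$, we find
\begin{equation}\label{curls}
\begin{aligned}
\Delta\curl u^j&=-\curl Z^j-3\Lambda\curl u^{j+1},\\
\Delta\curl Z^j&=\curl(Mu^j)-3\Lambda\curl Z^{j+1}.
\end{aligned}
\end{equation}
Since $\nabla\cdot u^j=0$, the field $\Delta u^j$ is a combination of first derivatives of
$\curl u^j$. Consequently, $X^j:=\partial_N(u^j,\curl u^j,\curl Z^j)$ satisfies
\begin{equation}\label{ineq}
|\Delta X^j|\le C\big(\Lambda|X^{j+1}|+|\nabla X^j|+|X^j|\big)\quad\text{in }\Om .
\end{equation}

Fix a ball $B\subset\subset\cO$. As in \cite{CG}, incompressibility expresses $\partial_Nu^j$ through
first derivatives of the observed components. The first equation in \eqref{curls}, interpolation and
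\eqref{Wj} then give, for $j\le n$,
\begin{equation}\label{local}
\|X^j\|_{L^2(B)}\le C\|\cC W^j\|_{H^4(B)}+C\Lambda\|\cC W^{j+1}\|_{H^2(B)}
\le C\Lambda^23^{-j}e^{-n/2}.
\end{equation}

We use the classical elliptic Carleman inequality with the weight of \cite{FI}. There is
$\beta\in C^\infty(\overline\Om)$, positive in $\Om$, with $\beta=0$ and $\nabla\beta\ne0$ on
$\partial\Om$, such that
\[
\tau^3\|e^{\tau\beta}w\|^2+\tau\|e^{\tau\beta}\nabla w\|^2
\le C\|e^{\tau\beta}\Delta w\|^2+C\tau^3\|e^{\tau\beta}w\|_{L^2(B)}^2
\]
for all $w\in C_c^\infty(\Om)$ and all large $\tau$. Let $\vartheta=\vartheta_0(\tau\beta)$, where
$\vartheta_0$ is smooth, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. The derivatives of
$\vartheta$ of orders one and two are $O(\tau^2)$, and they are supported where
$e^{\tau\beta}\le e^2$.

Put $E_j=\|e^{\tau\beta}\vartheta X^j\|^2$. We apply the inequality to $\vartheta X^j$, use
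\eqref{ineq} and absorb the lower order terms:
\[
\tau^3E_j\le C_*\Lambda^2E_{j+1}+C\tau^4\|X^j\|_{H^1}^2+C\tau^3e^{C\tau}\|X^j\|_{L^2(B)}^2 .
\]
Choose $\tau=K_1\Lambda^{2/3}$, with $K_1\ge1$ and $K_1^3\ge C_*$, and sum over $0\le j\le n$. The
terms $E_1,\dots,E_n$ on the right are absorbed. By \eqref{Wj} and \eqref{local},
\[
\tau^3E_0\le C\tau^4\Lambda^4+C\Lambda^6e^{C\tau}(9^{-n}+e^{-n}).
\]
Since $\tau=O(n^{8/9})$, it follows that $E_0\le C\Lambda^5$.

Let $d=\Lambda^{-3/5}$. On $\{\beta>d\}$ we have $\tau\beta\ge\Lambda^{1/15}\ge2$ for large $n$, so
\[
\|X^0\|_{L^2(\{\beta>d\})}\le C\Lambda^{5/2}\exp(-\Lambda^{1/15}).
\]
Near $\partial\Om$, we use $\beta$ as a transversal coordinate. Rescaling the one-dimensional
inequality $\|f\|_{L^2(0,1)}\le C\|f\|_{L^2(1,2)}+C\|f^{(80)}\|_{L^2(0,2)}$, we get
\[
\|X^0\|\le C\|X^0\|_{L^2(\{\beta>d\})}+Cd^{80}\|X^0\|_{H^{80}}\le C\Lambda^{-7},
\]
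because $d^{80}=\Lambda^{-48}$ and $\|X^0\|_{H^{80}}\le C\|W\|_{H^{82}}\le C\Lambda^{41}$.
Poincar\'e's inequality $\|u\|\le C\|\partial_Nu\|$ concludes the proof.
\end{proof}

In the third lemma we turn a parabolic solution into a wave, in the spirit of \cite{EZ}. Here this is
done with a power series.

\begin{lemma}\label{Lstep}
There exist $K>0$ and $\delta_0\in(0,1)$ such that, for $0<\delta\le\delta_0$,
$n=\lceil\delta^{-3}\rceil$ and any $U_0\in\cH$, the function $U(t)=e^{-tA}U_0$ satisfies
\[
\|U(\delta)\|\le e^{Kn}\int_0^\delta\|\cC U(t)\|\,dt+e^{-n}\|U_0\| .
\]
\end{lemma}

\begin{proof}
If the inequality fails, we can normalize $U$ so that
\[
\|U(\delta)\|=1,\qquad\|U_0\|\le e^n,\qquad\int_0^\delta\|\cC U\|\,dt\le e^{-Kn}.
\]
We show that this is impossible for a suitable $K$ and small $\delta$. Set $\Lambda=12n^{4/3}$, so
that $\Lambda\ge12n/\delta$. All constants below are independent of $U$ and $\delta$.

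\smallskip
$\bullet$ \emph{Time derivatives of $U$.} We apply the three lines theorem to $e^{z^2}U(z)$ in the
strip $0\le\operatorname{Re}z\le\delta$. Together with \eqref{group}, it gives
$\|U(z)\|\le Ce^{n|z-\delta|/\delta}$ for $|z-\delta|\le\delta$. Cauchy's inequality on the circle of
center $\delta$ and radius $j\delta/(n+j)$ yields
\begin{equation}\label{der}
\|A^jU(\delta)\|\le C\Big(\frac{3(n+j)}\delta\Big)^j\le C\Lambda^j\Big(\frac{n+j}{4n}\Big)^j
\qquad\forall j\ge0 .
\end{equation}

$\bullet$ \emph{Time derivatives of $\cC U$.} The function $b(z)=\int_\delta^z\cC U$ is bounded by
$Ce^n$ in the disc $|z-\delta|\le\delta$, and by $e^{-Kn}$ on the radius $[0,\delta]$. We apply the two
constants theorem in the slit disc. There is a universal $\gamma>0$ such that
$\|b(z)\|\le Ce^{n-\gamma Kn}$ for $|z-\delta|\le\delta/2$. We fix $K=4/\gamma$. For small $\delta$,
Cauchy's inequality gives
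\begin{equation}\label{obsder}
\|\cC A^jU(\delta)\|\le Ce^{-3n}\Big(\frac{2(j+1)}\delta\Big)^{j+1}\le\Lambda^je^{-2n}
\qquad(0\le j\le3n).
\end{equation}

$\bullet$ \emph{The wave.} By \eqref{der}, the series
\[
W(s)=\sum_{l\ge0}\frac{(-1)^ls^{2l}}{(2l)!}\,A^lU(\delta)
\]
defines an entire function with values in each $D(A^m)$. It satisfies $W''+AW=0$, $W(0)=U(\delta)$
and $W'(0)=0$. Let $L$ be as in Lemma~\ref{Lwave}. We check that $W(s)$ satisfies \eqref{hyp} for
$|s|\le L$.

Let $j\le2n$. Duhamel's formula for $\partial_s^2+A_0$ and Gronwall's lemma give
\[
\|A^jW(s)\|\le C\|A^jU(\delta)\|\le K_0\Lambda^j .
\]
In the series for $\cC A^jW(s)$, the terms with $l\le n$ contribute at most
$\Lambda^je^{-2n}\cosh(L\sqrt\Lambda)$, by \eqref{obsder}. For $l>n$, we have $n+j+l\le4l$,
$(l/n)^j\le e^{2l}$ and $(2l)!\ge(2l/e)^{2l}$. By \eqref{der}, the $l$-th term is then at most
\[
C\frac{L^{2l}}{(2l)!}\Lambda^{j+l}\Big(\frac ln\Big)^{j+l}
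\le C\Lambda^j\Big(\frac{e^4L^2\Lambda}{4n^2}\Big)^l .
\]
Since $\Lambda=o(n^2)$, we get $\|\cC A^jW(s)\|\le\Lambda^je^{-n}$ for small $\delta$.

\smallskip
$\bullet$ \emph{Conclusion.} Let $u$ be the first component of $W$. By Lemma~\ref{Lloc},
$\|u\|_{L^2(G)}\le C\Lambda^{-6}$. By \eqref{reg} and the identity $\partial_s^{10}W=-A^5W$, we also
have $\|u\|_{H^{10}(G)}\le C\Lambda^5$. Lemma~\ref{Lwave} and interpolation give
\[
1=\|W(0)\|\le C\|u\|_{H^5(G)}\le C\Lambda^{-1/2},
\]
which is false for small $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
We use the telescoping argument of \cite{Mi}. By \eqref{group}, we may assume $T\le\delta_0$. Put
$f(\delta)=e^{-2K/\delta^3}$, define $\varrho\in(0,1)$ by $\varrho^{-3}=1+1/(2K)$, and set
$t_i=\varrho^iT$ and $\delta_i=t_i-t_{i+1}$. Since
$\delta^{-3}\le\lceil\delta^{-3}\rceil\le2\delta^{-3}$, Lemma~\ref{Lstep} on $(t_{i+1},t_i)$ gives
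\[
f(\delta_i)\|U(t_i)\|-f(\delta_{i+1})\|U(t_{i+1})\|\le\int_{t_{i+1}}^{t_i}\|\cC U\|\,dt .
\]
Summation over $i$ proves the result.
\end{proof}

We can now prove the theorem. Assume first (S), so that \eqref{res} holds by Proposition~\ref{P1}.
We may suppose $T\le1$, since the control can be switched off once the rest state is reached.

\medskip\noindent\textsc{Proof of} (L). By \eqref{rest} and \eqref{strat}, $M$ vanishes on $P^\perp$
and is invertible on $P$. Hence $\mathcal J(u,Z)=(u,-MZ)$ is an isomorphism of $\cH$ that commutes
with $A_0$. If $\Pi$ is the orthogonal projector of $\R^N$ onto $P$, then
$R^*(u,Z)=(-\mathbb PMZ,\Pi u)$, and so $\mathcal JR^*=R\mathcal J$. Therefore
\[
\mathcal Je^{-tA^*}=e^{-tA}\mathcal J\qquad\text{and}\qquad\cC\mathcal J=\cC ,
\]
and Proposition~\ref{P2} also holds for $A^*$. The adjoint of the control operator is $\cC$. By
duality, for any $\delta\in(0,1]$ and $U_0\in\cH$, the linearized system is driven from $U_0$ to zero
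at time $\delta$ by a control with
\begin{equation}\label{cost}
v_N\equiv0,\qquad\|v\|_{L^2(\cO\times(0,\delta))}\le e^{C/\delta^3}\|U_0\| .
\end{equation}

\medskip\noindent\textsc{Proof of} (NL). We use the time iteration form of the method of \cite{LTT},
as in \cite{HS}. Let $\mathcal W_\delta=L^2(0,\delta;D(A))\cap C([0,\delta];\cV)$. Uniformly in
$\delta\le1$, solutions to $U'+AU=f$ satisfy
$\|U\|_{\mathcal W_\delta}\le C\|U(0)\|_\cV+C\|f\|_{L^2(0,\delta;\cH)}$. Since $H^2\subset L^\infty$,
\[
\|\cN(U,\tilde U)\|_{L^2(0,\delta;\cH)}\le C\|U\|_{\mathcal W_\delta}\|\tilde U\|_{\mathcal W_\delta}.
\]
Insert the control \eqref{cost} in \eqref{uZ}. If the linear controlled solution $U^{\rm lin}$ is small
in $\mathcal W_\delta$, the contraction principle provides a solution $U$ with
$\|U-U^{\rm lin}\|_{\mathcal W_\delta}\le C\|U^{\rm lin}\|_{\mathcal W_\delta}^2$. Recall that
$U^{\rm lin}(\delta)=0$. Hence, with $K(\delta)=e^{C_1/\delta^3}$ and $C_1$ large, the condition
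$K(\delta)\|U_0\|_\cV\le1$ implies
\[
\|v\|_{L^2}+\|U\|_{\mathcal W_\delta}\le K(\delta)\|U_0\|_\cV,\qquad
\|U(\delta)\|_\cV\le K(\delta)^2\|U_0\|_\cV^2 .
\]

We repeat this on consecutive intervals of lengths $\delta_i=(1-\varrho)\varrho^iT$, $i\ge0$, where now
$\varrho^3=2/3$. Thus $K(\delta_{i+1})=K(\delta_i)^{3/2}$. Let $U_i$ be the state at the beginning of
the $i$-th interval, and $\eta_i=K(\delta_i)^4\|U_i\|_\cV$. As long as $\eta_i\le1$, the step can be
performed and $\eta_{i+1}\le\eta_i^2$. If $\eta_0\le1/2$, we get $\eta_i\le2^{-i}\eta_0$ for all $i$.
The concatenated control has norm at most $2\eta_0=C\|U_0\|_\cV$. The concatenated state belongs to
$\mathcal W_T$ and vanishes at $T$. This proves (NL).

\medskip\noindent\textsc{Necessity of} (S). Let $\psi\not\equiv0$ violate (S), and set
$\Xi=M^{-1}\nabla\psi$. Then $\Xi\ne0$, $-\Delta\Xi=\lambda\Xi$ and $\Xi=0$ on $\partial\Om$. Moreover,
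$\int_\Om Mu\cdot\Xi=\int_\Om u\cdot\nabla\psi=0$ for all $u\in H$. For any $v\in L^2(Q)^2$, a strong
solution to \eqref{uZ} thus satisfies
\[
\frac d{dt}\Big(e^{\lambda t}\int_\Om Z\cdot\Xi\Big)=e^{\lambda t}\int_\Om Z\cdot(u\cdot\nabla)\Xi .
\]
For the linearized system the right-hand side is zero, so (L) fails.

For \eqref{uZ}, take $U(0)=(0,\varepsilon\Xi)$ with $\varepsilon>0$. The energy estimate gives
$\sup_t\|U(t)\|\le C(\varepsilon+\|v\|_{L^2})$. If $U(T)=0$, then
$\varepsilon\le C(\varepsilon+\|v\|_{L^2})^2$. Therefore
\begin{equation}\label{sqrt}
\|v\|_{L^2}\ge C^{-1}\sqrt\varepsilon\quad\text{for small }\varepsilon ,
\end{equation}
and (NL) fails. Theorem~\ref{T1} is proved. \qed

\section{Proof of Theorem \ref{T2}}\label{S4}

Let $\mathbf b$ be a unit vector orthogonal to $P$. If $Y$ takes values in $P$, then
\[
(\mathbf b\cdot\nabla)Y=\nabla(\mathbf b\cdot Y)-\mathbf b\times\curl Y=-\mathbf b\times\curl Y .
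\]
Poincar\'e's inequality in the direction $\mathbf b$ gives
\begin{equation}\label{poin}
\|Y\|\le C\|\curl Y\|\qquad\forall Y\in H^1_0(\Om;P).
\end{equation}
(Integration along this direction is also the key to \cite[Theorem 1.3]{FS}.) In particular,
\eqref{res} holds. The proofs of (L) and (NL) in Section~\ref{S3} use only \eqref{rest}, \eqref{strat}
and \eqref{res}, and they are valid for $N=3$. \qed

\section{Proof of Theorem \ref{T3}}\label{S5}

If $N=2$ and $\psi$ violates (S), then $(u,Z)=(0,e^{-\lambda t}\nabla\psi)$ and $(u,Z)=(0,0)$ both
solve \eqref{uZ} with $v\equiv0$. This proves the last assertion.

For the direct assertion, we set $F=\theta\ee_N+c\hh$ and $\omega=\curl y$, and similarly for the second
solution. Note that $F_t-\Delta F+(y\cdot\nabla)F=0$.

\medskip
$\bullet$ \emph{Analyticity.} The bilinear map $\cN$ is bounded from $\cV\times\cV$ into the dual of
$D(A_0^{1/4})$. Solutions to a semilinear equation with sectorial linear part and analytic
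nonlinearity are analytic in time \cite[Corollary 3.4.6]{He}. Thus, around each $t_0\in(0,T)$, $U$
extends holomorphically to a complex disc $\mathbb D$, with values in $\cV$. From
$A_0U=-U'+RU-\cN(U,U)$ and elliptic regularity, it is successively holomorphic with values in
$H^{3/2}$, $H^2$, $H^3$, and so on.

Following an idea of \cite{Ma}, let $\Delta_*$ be the Laplacian in the variables
$(x,\operatorname{Re}t,\operatorname{Im}t)$. On functions holomorphic in $t$, it coincides with
$\Delta$. Recall that $\Delta y$ is a combination of first derivatives of $\omega$. Hence
$X=(y,\omega,F)$ solves a system $\Delta_*X=\Phi(X,\nabla X,X_t)$ in $\Om\times\mathbb D$, with $\Phi$
polynomial. Smooth solutions to analytic elliptic systems are analytic \cite{Mo}, so $y$ and $F$ are
real-analytic in $Q$.

The same device gives a boundary uniqueness property.
\begin{itemize}
\item[(U)] Let $X\in C^\infty(\overline\Om\times\mathbb D)$ be holomorphic in $t$, with
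$|\Delta X|\le C(|X|+|\nabla X|+|X_t|)$. Suppose that $X=\partial_\nn X=0$ on $\Gamma'\times I$, where
$\Gamma'\subset\partial\Om$ and $I\subset\mathbb D\cap\R$ are nonempty and relatively open. Then
$X\equiv0$.
\end{itemize}
Indeed, the Cauchy data vanish on $\Gamma'\times\mathbb D$ by holomorphy. The extension of $X$ by zero
across $\Gamma'\times\mathbb D$ is then locally $H^2$ and satisfies the same inequality with $\Delta_*$
in place of $\Delta$. It vanishes on an open set, hence everywhere by Aronszajn's theorem \cite{Ar}.

\medskip
$\bullet$ \emph{The difference of the forces.} By analyticity, $y_i=\tilde y_i$ in $Q$ for $i<N$. Then
$\partial_N(y_N-\tilde y_N)=0$, and the boundary condition gives $y=\tilde y$. Since the solutions are
distinct, $D=F-\tilde F$ is not identically zero. It satisfies
\begin{equation}\label{Deq}
\curl D=0\quad\text{and}\quad D_t-\Delta D+(y\cdot\nabla)D=0\ \text{ in }Q,\qquad D=0\ \text{ on }\Sigma .
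\end{equation}
By \eqref{poin}, this forces $N=2$. It also shows that $E=(y\cdot\nabla)D$ is curl-free.

\medskip
$\bullet$ \emph{The velocity is flat on a piece of the wall.} The curvature $\kappa$ of $\partial\Om$
is not identically zero. By (U) applied to $D$, there are an arc $\Gamma'\subset\partial\Om$ and an
interval $I\subset(0,T)$ such that $\kappa\ne0$ and $\partial_\nn D\ne0$ on $\Gamma'\times I$.

Near $\Gamma'$, write $x=\gamma(\sigma)+r\nu(\sigma)$. Here $\sigma$ is the arc length, $\nu=-\nn$,
$\gamma''=\kappa\nu$ and $\nu'=-\kappa\gamma'$. Put $\jmath=1-\kappa r$, and decompose any field as
$Y=Y_\parallel\gamma'+Y_\perp\nu$. Then
\[
\curl Y=0\iff\partial_r(\jmath Y_\parallel)=\partial_\sigma Y_\perp,\qquad
\nabla\cdot Y=0\iff\partial_r(\jmath Y_\perp)=-\partial_\sigma Y_\parallel .
\]
Below, $O(r^m)$ denotes $r^m$ times a smooth function of $(\sigma,r,t)$. From \eqref{Deq},
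\[
D_\parallel=O(r^2),\qquad D_\perp=b(\sigma,t)\,r+O(r^2),\qquad b\ne0\ \text{ on }\Gamma'\times I .
\]
Suppose that $y=O(r^m)$ for some $m\ge1$, and write $y_\parallel=a(\sigma,t)r^m+O(r^{m+1})$.
Incompressibility gives $y_\perp=O(r^{m+1})$. Therefore
\begin{align*}
E_\parallel&=\jmath^{-1}y_\parallel(\partial_\sigma D_\parallel-\kappa D_\perp)
 +y_\perp\partial_rD_\parallel=-\kappa ab\,r^{m+1}+O(r^{m+2}),\\
E_\perp&=\jmath^{-1}y_\parallel(\partial_\sigma D_\perp+\kappa D_\parallel)
 +y_\perp\partial_rD_\perp=O(r^{m+1}).
\end{align*}
The coefficient of $r^m$ in $\partial_r(\jmath E_\parallel)=\partial_\sigma E_\perp$ yields
$(m+1)\kappa ab=0$. Hence $a=0$ and $y=O(r^{m+1})$. The no-slip condition provides the case $m=1$. By
induction, $y$ vanishes to infinite order on $\Gamma'\times I$.

\medskip
$\bullet$ \emph{Conclusion.} Let $g=\curl F$. We have
\begin{gather*}
\Delta y=(-\partial_2\omega,\partial_1\omega),\qquad\Delta\omega=\omega_t+y\cdot\nabla\omega-g,\\
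\Delta g=g_t+y\cdot\nabla g+\partial_1y\cdot\nabla F_2-\partial_2y\cdot\nabla F_1 .
\end{gather*}
The second equation shows that $g$, like $y$ and $\omega$, is flat on $\Gamma'\times I$. These equations
remain true for $t$ in a small disc $\mathbb D$ centered in $I$, where $y$ and $\nabla F$ are bounded. So
(U) applies to $(y,\omega,g)$, and by analyticity $y\equiv0$ in $Q$.

Now $D$ is a nonzero solution to the Dirichlet heat equation. Its continuation to all $t>0$ is
curl-free, by analyticity. Let $\lambda$ be the smallest eigenvalue that appears in its expansion. As
$t\to\infty$, $e^{\lambda t}D(t)$ converges in $H^1$ to a nonzero curl-free eigenfield. Thus (S) fails.
\qed

\section{Final comments and questions}\label{S6}

\subsection{The role of the stratification}
If \eqref{strat} fails, some nontrivial combination $a\overline\theta+b\overline c$ is constant. In the
linearized system, the same combination of the scalar unknowns solves an uncontrolled heat equation.
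Hence \eqref{strat} is necessary for (L) in every domain. It is not needed in Proposition~\ref{P2}.

\subsection{Domains where (S) fails}
Theorem~\ref{T1} excludes controls of size $O(\varepsilon)$ and, by \eqref{sqrt}, even those of size
$o(\sqrt\varepsilon)$. It does not exclude larger ones. Theorem~\ref{T3} suggests that setting the fluid
in motion might restore local exact controllability in a disc. We do not know whether this is true.

\subsection{Three scalars in three dimensions}
Systems with three scalars are considered in \cite[Section 6.3]{FS}. With three independent buoyancy
directions, $P$ becomes $\R^3$ and \eqref{poin} is lost. The analogue of Theorem~\ref{T1} would follow
from Section~\ref{S3} if (S) implied \eqref{res} for $\R^3$-valued fields. Our proof of
Proposition~\ref{P1} is two-dimensional, and we leave this question open.

\section{Appendix}\label{App}

We prove Proposition~\ref{P1}. Here $N=2$ and $P=\R^2$. The main point is a high frequency estimate,
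which does not require (S).

\begin{lemma}\label{Lhf}
Assume that $\Om$ is neither a disc nor an annulus bounded by concentric circles. There exist $k_0$ and
$C$ such that $k\|Y\|\le C\|(\Delta+k^2)Y\|$ for all $k\ge k_0$ and all curl-free
$Y\in(H^2\cap H^1_0)^2$.
\end{lemma}

\begin{proof}
Suppose not. Then there are a sequence $k\to\infty$ and real curl-free fields $Y=Y_k$ such that $\|Y\|=1$
and $f=(\Delta+k^2)Y$ satisfies $\|f\|=o(k)$.

\medskip\noindent$\bullet$ \textsc{The boundary data are almost locally constant.}
The extension of $Y$ by zero is curl-free in $\R^2$. Hence $Y=\nabla\phi$, with $\phi$ locally constant
on $\partial\Om$. We choose the additive constant in $\phi$ so that $g=\nabla\cdot Y+k^2\phi$ has zero
mean in $\Om$. Since $\nabla g=f$, we have $\|g\|_{H^{1/2}(\partial\Om)}=o(k)$. On $\partial\Om$, the
matrix $\nabla Y$ is symmetric and annihilates tangent vectors. Therefore
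\begin{equation}\label{trace}
\partial_\nn Y=(\nabla\cdot Y)\,\nn=(ka+g)\,\nn\quad\text{on }\partial\Om ,
\end{equation}
where $a=-k\phi|_{\partial\Om}$ is locally constant.

We have $\|\nabla Y\|\le Ck$, so Rellich's identity gives
\[
\frac12\int_{\partial\Om}(x\cdot\nn)|\partial_\nn Y|^2=k^2+\int_\Om f\cdot(x\cdot\nabla)Y=k^2+o(k^2).
\]
Thus $\max|a|$ is bounded away from zero. We divide $Y$ by $\max|a|$ and extract a subsequence. Then
\eqref{trace} holds with
\[
\|Y\|\le C,\qquad\|f\|+\|g\|_{H^{1/2}(\partial\Om)}=o(k),\qquad a\to a_*\not\equiv0 .
\]

\medskip\noindent$\bullet$ \textsc{Testing against truncated plane waves.}
Let $\ee=\ee(\alpha)=(\cos\alpha,\sin\alpha)$ and $\ee^\perp=\ee'(\alpha)$. Let $J$ be a closed interval
centered at $\alpha_0$, of length at most $1/10$. Let $\chi(x,\alpha)$ be smooth, with
\begin{equation}\label{chi}
\ee(\alpha)\cdot\nabla_x\chi=0\quad\text{on }\overline\Om\times J .
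\end{equation}
We claim that
\begin{equation}\label{Ik}
I_k(\alpha):=k^{1/2}\int_{\partial\Om}a\,(\nn\cdot\ee)\,\chi\,e^{ikx\cdot\ee}\,d\sigma
\longrightarrow0\quad\text{in }L^2(J).
\end{equation}
By \eqref{chi}, $(\Delta+k^2)(\chi e^{ikx\cdot\ee})=(\Delta\chi)e^{ikx\cdot\ee}$ in $\Om$. Green's formula
and \eqref{trace} give
\[
k^{1/2}I_k=\int_\Om\ee\cdot(\chi f-Y\Delta\chi)\,e^{ikx\cdot\ee}\,dx
-\int_{\partial\Om}g\,(\nn\cdot\ee)\,\chi\,e^{ikx\cdot\ee}\,d\sigma .
\]
We must show that both integrals are $o(k^{1/2})$ in $L^2(J)$.

We use H\"ormander's theorem \cite[Chapter IX, \S1.1]{St}. If $b$ is smooth with compact support,
$\Phi$ is real and smooth, and $\partial_\sigma\partial_\alpha\Phi\ne0$ on the support of $b$, then the
operator with kernel $b(\sigma,\alpha)e^{ik\Phi(\sigma,\alpha)}$ has norm $O(k^{-1/2})$ on $L^2(\R)$.
This applies, uniformly, on the lines orthogonal to $\ee(\alpha_0)$, where the mixed derivative is
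$\cos(\alpha-\alpha_0)$. Integrating over these lines, we bound the first integral by
$Ck^{-1/2}(\|f\|+\|Y\|)$.

We split the second integral by a smooth partition of unity on $\partial\Om$. On the first piece
$|\nn\cdot\ee|\ge1/2$, and on the second $|\nn\cdot\ee^\perp|\ge1/2$, for all $\alpha$ near $J$. On the
first piece, the mixed derivative of the phase is $\pm\nn\cdot\ee$, which gives the bound
$Ck^{-1/2}\|g\|_{L^2(\partial\Om)}$. On the second, the phase is not stationary. For each $\alpha$, this
part is bounded by $C\|g\|_{L^2(\partial\Om)}$ and by $Ck^{-1}\|g\|_{H^1(\partial\Om)}$, hence by
$Ck^{-1/2}\|g\|_{H^{1/2}(\partial\Om)}$ by interpolation. This proves \eqref{Ik}.

\medskip\noindent$\bullet$ \textsc{Normal chords.}
Call a unit vector $\ee$ \emph{regular} if $\kappa\ne0$ at all boundary points where $\nn=\pm\ee$. By
Sard's theorem, almost all unit vectors are regular. Fix a component $\Gamma$ of $\partial\Om$ on which
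$a_*\ne0$. For $x\in\Gamma$, set
\[
\ell(x)=\inf\{t>0:\ x-t\,\nn(x)\notin\overline\Om\}>0 .
\]
Let $x_0\in\Gamma$ be such that $\ee_0=\ee(\alpha_0)=-\nn(x_0)$ is regular. Put $\ell=\ell(x_0)$ and
$x_1=x_0+\ell\ee_0\in\partial\Om$. We claim that
\begin{equation}\label{claim}
\nn(x_1)=-\nn(x_0),\qquad\text{and}\qquad\kappa\ \text{ is constant near }x_0 .
\end{equation}

Consider the boundary points on the line $x_0+\R\ee_0$ at which $\nn=\pm\ee_0$. They are finite in
number. At each of them, the line passes between $\Om$ and $\R^2\setminus\overline\Om$. So none lies
strictly between $x_0$ and $x_1$, and if $x_1$ is one of them, then $\nn(x_1)=\ee_0$. We can therefore
choose $t_-<0$ and $t_+>\ell$, with $x_0+t_\pm\ee_0\notin\overline\Om$, such that the segment between
these two points contains no such point except $x_0$ and possibly $x_1$. Take
\[
\chi(x,\alpha)=\chi_1\big((x-x_0)\cdot\ee^\perp(\alpha)\big)\,\chi_2\big((x-x_0)\cdot\ee(\alpha)\big).
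\]
Here $\chi_1=1$ near $0$ and has small support, while $\chi_2=1$ on $[t_-,t_+]$ and is supported in a
small neighborhood of this interval.

If these supports and $J$ are small enough, \eqref{chi} holds. Moreover, the critical points of
$x\mapsto x\cdot\ee(\alpha)$ on $\partial\Om\cap\operatorname{supp}\chi(\cdot,\alpha)$ consist of a
smooth branch $x_0(\alpha)$ through $x_0$ and, only if $\nn(x_1)=\ee_0$, a branch $x_1(\alpha)$ through
$x_1$. They are nondegenerate, and $\chi=1$ at them.

Let $s_j(\alpha)=x_j(\alpha)\cdot\ee(\alpha)$ and $\rho_j=s_j+s_j''$. Then $x_j=s_j\ee+s_j'\ee^\perp$
and $x_j'=\rho_j\ee^\perp$, so $|\rho_j|$ is the radius of curvature at $x_j(\alpha)$. The stationary
phase formula gives, uniformly on $J$,
\[
I_k=\sqrt{2\pi}\,\sum_j\zeta_j\,a(x_j)\,|\rho_j|^{1/2}e^{iks_j}+O(k^{-1}),
\]
with constants $\zeta_j$ of modulus one. Since $a_*(x_0)\ne0$, \eqref{Ik} shows that the second branch
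is present. It also shows that
\begin{equation}\label{amp}
a_*(x_0)^2\,|\rho_0|=a_*(x_1)^2\,|\rho_1|\quad\text{on }J,
\end{equation}
and that $e^{ik(s_1-s_0)}$ converges in $L^2(J)$ to a function of modulus one.

On an interval where $(s_1-s_0)'\ne0$, this exponential would tend weakly to zero. Hence
$s_1-s_0\equiv\ell$ and $\rho_1=\rho_0+\ell$. As $\ell>0$, \eqref{amp} leaves at most two possible values
for $\rho_0$. By continuity, $\rho_0$ is constant on $J$. Since $x_0(J)$ is a neighborhood of $x_0$ in
$\Gamma$, \eqref{claim} follows.

\medskip\noindent$\bullet$ \textsc{The domain is radial.}
The Gauss map is a local diffeomorphism on $\{\kappa\ne0\}$, so the points $x_0$ above are dense in
$\Gamma\cap\{\kappa\ne0\}$. By \eqref{claim}, $\kappa\kappa'=0$ on $\Gamma$. Hence $\Gamma$ is a circle,
and these points are dense in $\Gamma$.

Let $x^m\to x$ in $\Gamma$, where each $x^m$ has the first property in \eqref{claim}. Let $\ell_*$ be a
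limit point of $\ell(x^m)$. The segment from $x$ to $x-\ell_*\nn(x)$ lies in $\overline\Om$ and ends at a
boundary point with outward normal $-\nn(x)$. Thus $\ell_*>0$ and $\ell_*=\ell(x)$. This shows that the
first property in \eqref{claim} holds on all of $\Gamma$, and then that $\ell$ is continuous.

By the implicit function theorem, $\ell$ is smooth. The curve $x-\ell(x)\nn(x)$ lies in $\partial\Om$,
so its derivative is orthogonal to $\nn(x)$. This means that $\ell$ is constant. The union of the
segments $[x,x-\ell\,\nn(x)]$, $x\in\Gamma$, is therefore a closed disc or a closed circular annulus. It
is contained in $\overline\Om$, and its boundary is contained in $\partial\Om$. Since $\Om$ is connected
and smooth, $\Om$ is the interior of this set. This contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Discs and circular annuli violate (S), so Lemma~\ref{Lhf} applies. We claim that, for all $k\in\R$ and
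all curl-free $Y\in(H^2\cap H_0^1)^2$,
\begin{equation}\label{cf}
\langle k\rangle\|Y\|\le C\|(\Delta+k^2)Y\| .
\end{equation}
Only the range $|k|\le k_0$ remains. A normalized sequence violating \eqref{cf} in this range would be
bounded in $H^2$. A subsequence would converge in $H^1$ to a nonzero curl-free eigenfield, which (S)
forbids.

Now let $Y\in(H^2\cap H_0^1)^2$ be arbitrary. Its curl has zero mean. We solve the Stokes problem with
prescribed divergence $\curl Y$ and zero boundary data \cite[Chapter I, \S2]{Te}, and rotate the solution
by a right angle. This gives $Y^1\in(H^2\cap H^1_0)^2$ with
\[
\curl Y^1=\curl Y\qquad\text{and}\qquad\|Y^1\|_{H^2}\le C\|\curl Y\|_{H^1}.
\]
Applying \eqref{cf} to $Y-Y^1$, we obtain \eqref{res}.
\end{proof}

\end{document}
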